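# A Scaling Theorem for Gaussian-Type Kernels with Doubling Marginals of Infinite Mass and Its Application to Infinite Matrices and Matchings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mu$ and $\nu$ be measures on $\mathbf R^d$ that are doubling on those symmetric convex bodies whose doubles contain a fixed ball. Such measures have infinite mass and may be purely atomic. Let $c$ be continuous, with $c(x,y)=\theta|x-y|^2+O(1+|x|+|y|)$ for some $\theta>0$. We show that there are positive functions $u,v$ such that $u(x)e^{-c(x,y)}v(y)\,\mu(dx)\nu(dy)$ has marginals $\mu$ and $\nu$. We also show that $\mu$ and $\nu$ have a $c$-cyclically monotone coupling. No stationarity or finiteness of entropy is assumed, and the two measures may grow at different rates. The proof selects boundary conditions for finite problems by means of Kronecker's theorem and transportation duality. It follows that an infinite matrix with such entries, indexed by any two Delone sets, has a doubly stochastic scaling. It also follows that two homogeneous Poisson processes almost surely have a locally optimal perfect matching for the quadratic cost in every dimension, including the plane.

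## INTRODUCTION

A scaling of a nonnegative matrix $A=(a_{ij})$ is a matrix $(u_ia_{ij}v_j)$ with all $u_i,v_j$ positive. A finite positive matrix can be scaled to any positive row and column sums with equal totals. For doubly stochastic scaling this is the theorem of Sinkhorn [23]. Bapat and Raghavan [2] showed that, for general bounded linear constraints, existence depends only on the zero pattern. They combined a topological theorem of Kronecker with linear programming duality. Franklin and Lorenz [8] and Rothblum [22] gave proofs by convex optimization, which has since been the usual approach; see [13].

We consider infinite matrices and kernels whose prescribed marginals have infinite total. Every infinite doubly stochastic matrix is of this kind. Schrödinger's problem for a diffusing gas that fills all of space is another example. The particles are observed at positions $x_i$ and later at positions $y_j$, and one asks for a doubly stochastic scaling of $(e^{-|x_i-y_j|^2})$. As the diffusion tends to zero, one asks for a matching that no finite rearrangement can improve.

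In general there is now no finite entropy to minimize, and the zero pattern does not decide existence (Remark 2). Truncation is also unreliable. The matrix $(e^{-(i-j)^2})$ on $\mathbf Z\times\mathbf Z$ has a doubly stochastic scaling proportional to $e^{-(i-j+t)^2}$ for every $t$. If we scale its submatrices on $[-n,n]\times[-n+t_n,n+t_n]$, with integers $t_n\to\infty$ however slowly, every entry tends to zero. For irregular data it is not clear that any truncation avoids such a loss.

Existence theorems for kernels were proved by Beurling [4], Borwein, Lewis, and Nussbaum [5], and many others; see [17]. Ghosal, Nutz, and Bernton [9] treat continuous costs without finiteness of entropy, as McCann [18] did for monotone maps. These results concern finite mass. For infinite mass, optimal couplings are known for stationary data with finite cost per unit volume [12]. This excludes the quadratic cost for planar Poisson points [1]. That case is not reached by the existence results of Holroyd, Janson, and Wästlund [10], and Huesmann, Mattesini, and Otto [11] proved that it has no stationary ergodic solution. Without stationarity, the closest results known to us are those of Chou and Wang [7] and Jian and Wang [15] on entire solutions of $\det D^2\phi=f$.

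We return to the combination of Kronecker's theorem and duality used in [2]. Here it selects the boundary conditions of the truncated problems. A geometric estimate then shows that no mass is lost in the limit.

Let $B_r$ be the closed ball of radius $r$ about the origin. A *body* is a compact convex set with nonempty interior. If a body $E$ is symmetric about some point, let $E'$ be its dilation by the factor 2 about that point. We call a locally finite Borel measure $\mu$ on $\mathbf R^d$ *coarsely doubling* if there are $r_0,C_0>0$ such that

$$0<\mu(E')\leqslant C_0\,\mu(E)\qquad\text{whenever } E'\supset B_{r_0}.$$

A set is *$c$-cyclically monotone* if $\sum c(x_i,y_i)\leqslant\sum c(x_i,y_{i+1})$ for all its points $(x_1,y_1),\dots,(x_l,y_l)$, where $y_{l+1}=y_1$. Our main result is

**THEOREM 1.** *Let $\mu,\nu$ be coarsely doubling measures on $\mathbf R^d$. Let $c$ be continuous, with*

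$$c(x,y)=\theta|x-y|^2+O(1+|x|+|y|)$$

*for some $\theta>0$.*

(a) *There are positive continuous functions $u,v$ such that $u(x)e^{-c(x,y)}v(y)\,\mu(dx)\nu(dy)$ has marginals $\mu$ and $\nu$.*

(b) *There is a measure with marginals $\mu$ and $\nu$ whose support is $c$-cyclically monotone. The part of this support lying over a bounded subset of either factor is bounded.*

We first draw two consequences. A *Delone set* is a subset of $\mathbf R^d$ such that, for some $\ell$ and $C$, every cube of side $\ell$ contains between 1 and $C$ of its points.

**THEOREM 2.** *Let $\{x_i\}$ and $\{y_j\}$ be Delone sets in $\mathbf R^d$. Let $A=(a_{ij})$ be a positive matrix with*

$$\log a_{ij}=-\theta|x_i-y_j|^2+O(1+|x_i|+|y_j|),\qquad\theta>0.$$

*Let all the numbers $r_i,s_j$ lie between two positive constants. Then some scaling of $A$ has row sums $r_i$ and column sums $s_j$.*

Put $\mu=\sum r_i\delta_{x_i}$ and $\nu=\sum s_j\delta_{y_j}$. If $E'\supset B_{r_0}$, then by symmetry $E$ contains the ball of radius $r_0/2$ about its own center. For large $r_0$, counting cubes shows that $\mu(E)$ and $\mu(E')$ are both comparable to the volume $|E|$. Thus $\mu$ is coarsely doubling, and so is $\nu$. By Tietze's theorem, $-\log a_{ij}$ extends to a function $c$ as in Theorem 1. The required factors are $r_iu(x_i)$ and $s_jv(y_j)$.

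**THEOREM 3.** *Let each of $X,Y\subset\mathbf R^d$ be a Delone set or a Poisson process of constant positive intensity. Almost surely, the conclusion of Theorem 2 holds for these sets, and there is a bijection $\sigma:X\to Y$ such that*

$$\sum_{x\in F}|x-\sigma(x)|^2\leqslant\sum_{x\in F}|x-\sigma(\tau(x))|^2$$

*for every finite $F\subset X$ and every permutation $\tau$ of $F$.*

We check that the counting measure $\mu$ of a Poisson process of intensity $\lambda$ is almost surely coarsely doubling. Consider the nondegenerate simplexes $\Delta$ with vertices in $\mathbf Z^d$ and $\Delta\subset B_{|\Delta|^2}$. The number with $|\Delta|\leqslant n$ is bounded by a polynomial in $n$. By the exponential tail bound for Poisson variables and the Borel–Cantelli lemma, all but finitely many satisfy

$$\lambda|\Delta|/2\leqslant\mu(\Delta)\leqslant2\lambda|\Delta|.$$

Let $E'\supset B_{r_0}$ with $r_0$ large. The convex hull of $E\cap\mathbf Z^d$ contains the concentric half of $E$. It is contained in the $(d+2)$-fold dilate, about the centroid, of a largest lattice simplex $\Delta\subset E$. Hence $E'$ lies in a dilate $\Delta'$ of $\Delta$ by a factor $f$ depending only on $d$. Taking $f\equiv1 \pmod{d+1}$ makes $\Delta'$ a lattice simplex.

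Now $0\in\Delta'$, and $|\Delta|$ is at least a constant multiple of $\operatorname{diam}E\geqslant r_0$. So for large $r_0$ both simplexes belong to our family and are not exceptional. Thus $0<\mu(E')\leqslant4f^d\mu(E)$.

The proof of Theorem 2 now applies. Also, Theorem 1(b) gives a doubly stochastic matrix on $X\times Y$ with cyclically monotone support and finitely many nonzero entries in each line. Its support satisfies Hall's condition on both sides. By the marriage theorem for locally finite graphs it contains a bijection, and this proves Theorem 3.

**REMARK 1.** The two intensities need not agree. The matching is not claimed to be translation invariant, and [11] shows that this cannot be required in the plane. In Theorem 1 even the orders of growth may differ, since $|x|^a\,dx$ is coarsely doubling for every $a\geqslant0$. Indeed, let $\varrho=\max_E|x|$. Then $|x|\leqslant3\varrho$ on $E'$, while $|x|\geqslant\varrho/2$ on the copy of $E$ shrunk by the factor 4 towards a farthest point.

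The proof of Theorem 1 rests on three lemmas, for which we fix some notation. We write $K^\circ$ for the polar of $K$, $tK$ for its dilate about the origin, and $f^*$ for the convex conjugate of $f$. Standard facts of convex analysis are taken from [20].

Choose $r_0,C_0$ common to $\mu$ and $\nu$. Let $K=-K\supset B_{r_0}$ be a body and $p$ a vector. The double of $K+[p,9p]$ contains $2K$, so

$$0<\mu(2K)\leqslant C_0\,\mu(K+[p,9p]),\tag{1}$$

and likewise for $\nu$. The case $p=0$ shows that both measures grow at most polynomially. Taking $K=B_{r_0}$ and a sparse sequence of vectors $p$ shows that both have infinite mass. Taking $K=B_{r_0}$ and $|p|=r_0$ shows that the masses of the closed half-balls of $B_{10r_0}$ have a positive lower bound.

After a dilation we may take $\theta=\frac12$. Adding to $c$ continuous functions of $x$ alone or of $y$ alone affects neither assertion. So we may assume that, for some $\kappa\geqslant1$,

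$$-c(x,y)=\langle x,y\rangle+b(x,y),\qquad0\leqslant b(x,y)\leqslant\kappa(1+|x|+|y|).$$

Let $0<\varepsilon\leqslant1$, let $k$ be a positive integer, and put $b_k=\min(b,k)$. Let $\mu',\nu'$ be compactly supported measures of the same finite positive mass. By the classical theorem for positive continuous kernels on compact sets [4], there is a unique pair of measures $m,n$, with $m$ of mass one, such that

$$\pi=e^{(\langle x,y\rangle+b_k(x,y))/\varepsilon}\,m(dx)\,n(dy)$$

has marginals $\mu',\nu'$. By uniqueness and weak compactness, $m$ depends weakly continuously on $(\mu',\nu')$ while the supports stay bounded. Define the convex functions

$$\varphi(x)=\varepsilon\log\int e^{\langle x,y\rangle/\varepsilon}n(dy),\qquad\psi(y)=\varepsilon\log\int e^{\langle x,y\rangle/\varepsilon}m(dx).$$

Note that $\psi(0)=0$. Define $\tilde\varphi\geqslant\varphi$ and $\tilde\psi\geqslant\psi$ in the same way, with $\langle x,y\rangle+b_k$ in the exponent. Then

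$$m=e^{-\tilde\varphi/\varepsilon}\mu',\qquad n=e^{-\tilde\psi/\varepsilon}\nu'.\tag{2}$$

The conditional law $\pi^y$ of $x$ given $y$ satisfies

$$\pi^y(dx)\leqslant e^{(\langle x,y\rangle+b_k(x,y)-\psi(y))/\varepsilon}\,m(dx).\tag{3}$$

Since $\kappa|x|\leqslant\max\langle x,z\rangle$ over $z\in\{\pm\kappa\}^d$, we also have

$$\tilde\psi(y)\leqslant\max_{|z|\leqslant d\kappa}\psi(y+z)+\kappa(1+|y|)+d.\tag{4}$$

**LEMMA 1.** *Put $\gamma=2d(2+\log4d)$. Let $h\geqslant1$, and let $K=-K\supset B_{2d\kappa}$ be a body. Let $Y$ be a Borel set such that*

$$\kappa(1+|y|)\leqslant h,\qquad\psi(y+z)-\psi(y)\leqslant h\qquad(y\in Y,\ z\in K).$$

*Then $\pi^y(\gamma hK^\circ)\geqslant1-2^{-1/\varepsilon}$ for $y\in Y$. In particular, $\nu'(Y)\leqslant2\mu'(\gamma hK^\circ)$. The same holds with the two variables interchanged.*

*Proof.* Put $\|x\|=\max_{z\in K}\langle x,z\rangle$, and choose $z_1,\dots,z_d\in K$ with the largest determinant. By Cramer's rule, $\|x\|\leqslant d\max_i|\langle x,z_i\rangle|$. For $y\in Y$ we have $b_k\leqslant h+\|x\|/(2d)$. Hence by (3),

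$$\int e^{\|x\|/(2d\varepsilon)}\,\pi^y(dx)\leqslant\sum_{i,\pm}e^{(h+\psi(y\pm z_i)-\psi(y))/\varepsilon}\leqslant2d\,e^{2h/\varepsilon}.$$

Markov's inequality gives $\pi^y\{\|x\|>\gamma h\}\leqslant2d(4d)^{-h/\varepsilon}\leqslant2^{-1/\varepsilon}$. Integrating over $Y$ gives the second assertion. The normalization of $m$ was not used, so the variables may be interchanged. ∎

We next define a family of boundary conditions. Let $W$ be the space of polynomials

$$w(x)=\tfrac12\langle Qx,x\rangle+\langle p,x\rangle,\qquad Q=Q^T,\quad\operatorname{tr}Q=0,$$

with any inner product. Let $-\delta\leqslant0$ be the least eigenvalue of $Q$, and put $q_w=w+\frac12\delta|x|^2$. Then $q_w$ is convex, and it is affine along all lines of at least one direction. Also $q_{\lambda w}=\lambda q_w$ for $\lambda>0$.

Let $\alpha$ be the uniform probability on the shell $B_{2k}\setminus B_k$. Draw $x$ from $\alpha$, and then draw $y$ uniformly from $(\nabla q_w(x)+B_{2k})\setminus B_k$. Let $\beta_w$ be the law of $y$. Put

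$$\nu_w=\nu|_{B_k}+\frac{\beta_w}{\int e^{-|y|}\,d\beta_w},\qquad\mu_w=\mu|_{B_k}+t_w\alpha,$$

where $t_w$ makes the masses equal. The second term of $\nu_w$ has mass at least $e^k$, so $t_w>0$ once $k$ is so large that $\mu(B_k)<e^k$. These measures depend weakly continuously on $w$ and agree with $\mu,\nu$ on $B_k$. Moreover,

$$\int e^{-|y|}\,d\nu_w\leqslant M:=1+\int e^{-|y|}\,d\nu.\tag{5}$$

Let $\psi_w$ be the function $\psi$ for the marginals $\mu_w,\nu_w$. The next lemma is the topological step.

**LEMMA 2.** *For every $r\geqslant\kappa$ there are $H$ and $k_0$ such that, for all $k\geqslant k_0$ and $0<\varepsilon\leqslant1$, some $w\in W$ satisfies*

$$\psi_w\leqslant H\ \text{ on }B_r,\qquad\psi_w(y)\geqslant r|y|-H\ \text{ on }\mathbf R^d.\tag{6}$$

*Proof.* Put $R=(d+1)r$. For a number $h$ to be fixed, let

$$T_w=\{\psi_w\leqslant h\},\qquad S_w=hT_w^\circ.$$

The support of $m$ contains the shell and lies in $B_{2k}$. So these are bodies with $0$ in their interiors, and $S_w\subset B_{2k}$. They depend continuously on $w$. Convexity and $\psi_w(0)=0$ give

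$$\langle x,y\rangle\leqslant\max\{h,\psi_w(y)\}\qquad(x\in S_w,\ y\in\mathbf R^d).\tag{7}$$

We first show that if $h$ is large, and $k$ is then large, neither body lies in $B_R$, whatever $w$ and $\varepsilon$ may be.

Suppose $S_w\subset B_R$. Then $|\psi_w|\leqslant h$ on $B_{h/R}$. Lemma 1, with $Y=K=B_{h/(2R)}$ and $2h$ in place of $h$, gives $\nu(B_{h/(2R)})\leqslant2\mu(B_{4\gamma R})$. This is false for large $h$.

Suppose $T_w\subset B_R$. Then $\psi_w(y)\geqslant h|y|/R$ for $|y|\geqslant R$. Fix $t$ with $\mu(B_t)>e^RM$. If $h/R\geqslant t+\kappa(2+t)+1$, then (3) gives $\pi^y(B_t)\leqslant e^{R-|y|}$ for all $y$. By (5), $\mu(B_t)\leqslant e^RM$, which is again false.

Fix such an $h$, and then $k$ and $\varepsilon$. Let $\rho_w$ be the uniform probability on $S_w$. Shrinking $S_w$ by the factor 4 towards a farthest point shows that

$$\rho_w\{|x|\geqslant R/2\}\geqslant4^{-d}.\tag{8}$$

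We claim that

$$\int w\,d\rho_w<0\qquad\text{when }|w|\text{ is large enough}.\tag{9}$$

Suppose this fails for a sequence $w_i$ with $\lambda_i=|w_i|\to\infty$. Along a subsequence, $w_i/\lambda_i\to w\neq0$ and $\rho_{w_i}\to\rho$ weakly, so that $\int w\,d\rho\geqslant0$. We may also assume that the $2k$-Lipschitz functions $g_i(y)=\psi_{w_i}(\lambda_iy)/\lambda_i$ converge locally uniformly to a convex function $g$.

Write $q=q_w$, and let $\beta$ be the image of $\alpha$ under $\nabla q$. Since $\nabla q\neq0$ almost everywhere, the measures $\beta_{w_i}$ escape to infinity. Hence the masses added to $\mu|_{B_k}$ and $\nu|_{B_k}$ tend to infinity. Normalize the corresponding couplings to mass one and replace $y$ by $y/\lambda_i$. A subsequence then converges to a coupling $\tau$ of $\alpha$ and $\beta$.

Fix $z$ and $\eta>0$. By (3), the bound $b_k\leqslant k$, and Markov's inequality, the $i$th normalized coupling gives mass at most $e^{(k-\eta\lambda_i)/\varepsilon}$ to the set

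$$\{\langle x,z\rangle>g_i(y+z)-g_i(y)+\eta\}.$$

Therefore $x\in\partial g(y)$ for $\tau$-almost all $(x,y)$. We now use duality:

$$\begin{aligned}\int\langle x,y\rangle\,d\tau&=\int g^*d\alpha+\int g\,d\beta\geqslant\int\langle x,\nabla q(x)\rangle\,d\alpha\\&=\int q\,d\alpha+\int q^*d\beta\geqslant\int\langle x,y\rangle\,d\tau.\end{aligned}$$

Equality holds throughout, so $\nabla q(x)\in\partial g^*(x)$ almost everywhere in the shell. Thus $g^*$ is finite in the interior of $B_{2k}$, and $g^*-q$ is locally constant in the open shell.

Take a line through $B_k$ in a direction along which $q$ is affine. On this line $g^*-q$ is convex, and its derivative vanishes in the shell on both sides of $B_k$. So it is constant in between. It follows that $g^*-q$ is constant on $B_{2k}$. Outside $B_{2k}$ we have $g^*=+\infty$. Consequently $\partial g(0)$ is the set $Z$ of minimizers of $q$ on $B_{2k}$.

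By (7), each $x$ in the support of $\rho$ satisfies $\langle x,y\rangle\leqslant\max\{0,g(y)\}$ for all $y$. Thus it lies in the subdifferential of $\max\{0,g\}$ at the origin, which is $\operatorname{conv}(\{0\}\cup Z)$. On this set $q\leqslant0$. If $\delta>0$, then $w\leqslant-\frac12\delta|x|^2$ there. If $\delta=0$, then $w=\langle p,x\rang$ and the set is the segment from $0$ to $-2kp/|p|$. In both cases $w<0$ on the support of $\rho$, except at the origin. By (8), $\int w\,d\rho<0$. This contradiction proves (9).

Define a continuous map $F:W\to W$ by $\langle F(w),w'\rangle=\int w'\,d\rho_w$. By (9), on a large sphere $F$ is homotopic to minus the identity through nonvanishing maps. By Kronecker's theorem [19], $F(w)=0$ for some $w$.

For this $w$, the measure $\rho_w$ has mean zero and covariance $s^2I$ for some $s>0$. A body whose uniform probability has these moments lies between $B_s$ and $B_{(d+1)s}$ [16, Theorem 4.1]. Hence

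$$B_s\subset S_w\subset B_{(d+1)s},\qquad B_{h/((d+1)s)}\subset T_w\subset B_{h/s}.$$

Neither body lies in $B_R$, so $r<s<h/R$, and therefore $B_r\subset T_w\subset B_{h/r}$. By convexity, $\psi_w(y)\geqslant r|y|$ for $|y|\geqslant h/r$, and $\psi_w(y)\geqslant-h|y|/r$ for all $y$. Thus (6) holds with $H=h+h^2/r^2$. ∎

Lemma 2 bounds the potential from above on one ball only. The next lemma shows that one sufficiently large ball is enough.

**LEMMA 3.** *Let $r$ be sufficiently large in terms of $d,r_0,C_0,\kappa$. For $k\geqslant k_0$ let $0<\varepsilon_k\leqslant1$, and let $\varphi_k,\psi_k$ be the functions $\varphi,\psi$ for a choice of $w$ given by Lemma 2. Then, along a subsequence, $\varphi_k$ and $\psi_k$ converge locally uniformly on $\mathbf R^d$ to finite functions.*

*Proof.* Assume $r\geqslant36(d+1)(r_0+2d\kappa)$; one further lower bound is imposed below. By (2) and (5),

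$$\varphi_k(x)\leqslant\sup_y\{\langle x,y\rangle+|y|-\psi_k(y)\}+\log M=\sup_{|z|\leqslant1}\psi_k^*(x+z)+\log M.$$

In particular, the $\varphi_k$ are uniformly bounded above on $B_{r-1}$.

By (4) and (6), the $\tilde\psi_k$ are uniformly bounded above on $B_{10r_0}$. Restrict the integral defining $\varphi_k(x)$ to the half of this ball where $\langle x,y\rangle\geqslant0$, and use (2). This shows that $\varphi_k(x)$ is bounded below uniformly in $k$ and $x$.

Pass to a subsequence along which $\varphi_k,\psi_k$ epi-converge to closed convex functions $\Phi,\Psi$, which may take the value $+\infty$. The convergence is uniform on compact subsets of the interiors of their domains, and the same holds for $\psi_k^*\to\Psi^*$ [21, Theorems 7.6, 7.17, 11.34]. Both limits are bounded below, $\Psi(0)=0$, and $\Psi$ satisfies (6). Also,

$$\Phi(x)\leqslant\sup_{|z|\leqslant2}\Psi^*(x+z)+\log M.\tag{10}$$

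For large $h$ put

$$T=\tfrac12\{\Psi\leqslant h\},\qquad S=\tfrac h4\,T^\circ.$$

By (6), both bodies lie between $B_{r/4}$ and $B_{h/r}$. The argument for (7) gives $\Psi^*\leqslant h+H$ on $2S$. By (10), $\Phi\leqslant2h$ on $\frac32S$. Thus for large $h$,

$$|\Phi|\leqslant2h\ \text{ on a neighborhood of }S,\qquad|\Psi|\leqslant2h\ \text{ on a neighborhood of }T.\tag{11}$$

We claim that $\Psi(te)/t\to\infty$ and $\Phi(te)/t\to\infty$ as $t\to\infty$, for every unit vector $e$. The properties of $S$ and $T$ that we use are symmetric, so it suffices to treat $\Psi$. Put

$$D=S-S,\qquad P=\tfrac h4\,D^\circ.$$

These bodies are symmetric about the origin, and $B_{r/8}\subset P\subset T$. In each use of Lemma 1 below, $h$ is fixed first and $k$ is then taken large. All the sets involved therefore lie in $B_k$, where the marginals are $\mu$ and $\nu$.

We first bound the mass of $D$ by that of $P$. Let $p$ be the centroid of $S$, and put $K=D/(18(d+1))$. The classical inclusion $-(S-p)\subset d(S-p)$ gives $p+18K\subset S$. Since $0\in S$, it follows that

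$$[p/9,p]+2K\subset S.$$

For large $k$ we have $|\varphi_k|\leqslant3h$ on $S$. Apply (1), and then Lemma 1 with the variables interchanged and $6h$ in place of $h$. We obtain

$$\mu(2K)\leqslant C_0\,\mu([p/9,p]+K)\leqslant2C_0\,\nu(6\gamma hK^\circ).$$

Here $hK^\circ=72(d+1)P$. Repeated use of (1) with the zero vector now gives

$$\mu(56\gamma D)\leqslant C_1\,\nu(P),\tag{12}$$

where $C_1$ depends only on $d$ and $C_0$. Fix an integer $N>2C_0C_1$. Our last requirement on $r$ is $r\geqslant10\kappa\,20^N$.

Suppose now that $L=\lim\Psi(te)/t$ is finite. Put

$$t_j=20^jh/r,\qquad Y_j=\tfrac12P+[t_je,9t_je],\qquad j=1,\dots,N.$$

Since $P\subset B_{h/r}$, these sets are disjoint and lie in $B_{h/\kappa}$. By (1),

$$\nu(Y_j)\geqslant\nu(P)/C_0>0.\tag{13}$$

A closed convex function has the same asymptotic slope along all parallel rays starting in its domain. So (11) gives

$$\Psi(te+z)\leqslant tL+2h\qquad(t\geqslant0,\ z\in P),$$

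and these points lie in the interior of the domain of $\Psi$. As $\Psi(te)=tL+o(t)$, for large $h$ we have $\Psi(te)\geqslant tL-h$ whenever $0\leqslant t\leqslant9t_N$. For such $t$, and $z\in P$,

$$\Psi(te+z)\geqslant2\Psi(te)-\Psi(te-z)\geqslant tL-4h.$$

Hence, for large $k$, we have $\psi_k(y+z)-\psi_k(y)\leqslant7h$ for all $y\in\bigcup Y_j$ and $z\in\frac12P$. Lemma 1, together with (12) and (13), yields

$$\frac N{C_0}\,\nu(P)\leqslant\nu\Big(\bigcup_jY_j\Big)\leqslant2\mu\big(7\gamma h(\tfrac12P)^\circ\big)=2\mu(56\gamma D)\leqslant2C_1\,\nu(P).$$

This contradicts the choice of $N$ and proves the claim.

The claim for $\Psi$ implies that $\Psi^*$ is finite everywhere. By (10), so is $\Phi$. If $\Psi$ were infinite somewhere, its domain would lie in a half-space $\langle y,e\rangle\leqslant L$. Then $\Psi^*(te+z)\leqslant H+tL$ for $|z|\leqslant2$ and $t\geqslant0$. By (10), this contradicts the claim for $\Phi$. So $\Psi$ is also finite everywhere, and the lemma follows. ∎

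*Proof of Theorem 1.* For (a), take $\varepsilon_k=1$ in Lemma 3, and let $m_k,n_k$ be the corresponding measures. Along the subsequence, $\int e^{t|x|}dm_k$ and $\int e^{t|y|}dn_k$ are bounded for every $t$, and the masses are bounded away from zero. Passing to a further subsequence, we get nonzero weak limits $m,n$.

Since $b$ grows at most linearly, the same bounds show that $\tilde\varphi_k$ and $\tilde\psi_k$ converge locally uniformly to the finite continuous functions

$$\tilde\varphi(x)=\log\int e^{-c(x,y)}n(dy),\qquad\tilde\psi(y)=\log\int e^{-c(x,y)}m(dx).$$

Put $u=e^{-\tilde\varphi}$ and $v=e^{-\tilde\psi}$. On each bounded set, (2) gives $m=u\mu$ and $n=v\nu$ in the limit. The last display then says that $u(x)e^{-c(x,y)}v(y)\,\mu(dx)\nu(dy)$ has marginals $\mu$ and $\nu$.

For (b), take $\varepsilon_k\to0$. The couplings $\pi_k$ have locally bounded mass, so along a further subsequence they converge vaguely to some $\pi$. Let $Y$ be a bounded open set. By Lemmas 3 and 1, there is a ball $B_t$ such that for all large $k$,

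$$\pi_k\big((\mathbf R^d\setminus B_t)\times Y\big)\leqslant2^{-1/\varepsilon_k}\nu(Y).$$

The right side tends to zero. So the second marginal of $\pi$ agrees with $\nu$ on $Y$, and the part of the support of $\pi$ over $Y$ is bounded. The same argument applies to the first variable.

Finally, suppose that points $(x_1,y_1),\dots,(x_l,y_l)$ of the support violate $c$-cyclical monotonicity. The violation persists, by some amount $\eta>0$, on bounded open neighborhoods $U_i\times V_i$. The product form of $\pi_k$ gives, for large $k$,

$$\prod_i\pi_k(U_i\times V_i)\leqslant e^{-\eta/\varepsilon_k}\prod_i\pi_k(U_i\times V_{i+1})\leqslant e^{-\eta/\varepsilon_k}\prod_i\mu(U_i).$$

The right side tends to zero, while each factor on the left has positive lower limit. This contradiction completes the proof. ∎

**REMARK 2.** The hypothesis on the marginals cannot simply be omitted. Let $a_{ij}=e^{-(i-j)^2}$, where $i=0,1,2,\dots$ and $j\in\mathbf Z$. Positive doubly stochastic matrices with these index sets exist, so the zero pattern condition of [2] holds. But a doubly stochastic scaling $(\pi_{ij})$ would satisfy $\pi_{ij}\pi_{00}=e^{2ij}\pi_{i0}\pi_{0j}$. The infinitely many columns with $j<0$ would then have total mass at most $1/\pi_{00}$, which is impossible.

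For part (b), it is not enough to assume that all open half-spaces have infinite mass and that doubling holds for bodies centered at the origin. Let $e_a$ be the planar unit vector at an angle of $a$ degrees. Let $\mu$ have densities $t,1,1$ on the rays $te_0,te_{60},te_{225}$. Let $\nu$ have densities $1,t,1$ on the rays $te_0,te_{120},te_{240}$.

A cyclically monotone coupling for the quadratic cost would be supported in $\partial\phi$ for a convex function $\phi$, with $\phi$ and $\phi^*$ finite everywhere. Its distant pairs would therefore have positive inner product. For large $t$, the point $te_0$ of $\mu$ could be paired only with points $se_0$, and the point $te_{120}$ of $\nu$ only with points $se_{60}$. In both cases, monotonicity and conservation of mass give $s\geqslant t^2/2-O(1)$. Hence $\phi^*(se_0)$ and $\phi(se_{60})$ are $O(s^{3/2})$. This contradicts $\phi(se_{60})+\phi^*(se_0)\geqslant s^2/2$.

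**REMARK 3.** Suppose $\mu$ and $\nu$ are coarsely doubling and $\mu$ is absolutely continuous. Theorem 1(b) and Rockafellar's theorem on cyclically monotone sets give a finite convex function on $\mathbf R^d$ whose gradient carries $\mu$ to $\nu$. This is an infinite mass form of the existence part of the Brenier–McCann theorem [18]. When $\nu$ is Lebesgue measure, it gives an entire solution of the Monge–Ampère equation. Such solutions were obtained in [7] for densities between positive constants, and in [15] for doubling densities. Theorem 1 allows two singular measures, a perturbed cost, and the scaling problem itself.

The idea of fixing the shape of a section by a degree argument comes from [7]. The comparison of a section with its polar is standard in the regularity theory of Caffarelli [6]. The use of many disjoint pieces of a long set, as in (13), follows Jhaveri and Savin [14]. The last step in the proof of (b) is that of Bernton, Ghosal, and Nutz [3].

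**REMARK 4.** The scaling need not be unique, as the example on $\mathbf Z\times\mathbf Z$ shows. Our condition is sufficient, and we do not claim that it is necessary. We do not know whether, for the quadratic cost, part (b) holds whenever both measures give infinite mass to every open cone. Infinite matrices with zero entries, and infinite arrays with three or more indices, are not covered by the proof.
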